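# UNANIMOUSLY ACCEPTABLE LOTTERIES FROM NOISY APPROVAL QUERIES AT ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the search for a lottery over $m$ alternatives that $n$ agents all accept, when an approval answer at margin $g$ is only guaranteed an advantage of $\lambda|g|^\beta$ over guessing. For robust consensus with margin gap $\rho$, the best known upper and lower bounds were of order $nm^2$ and $n+m$, each times $\lambda^{-2}\rho^{-2\beta}$. For every $\beta\ge1$, we close this gap up to logarithmic factors: a randomized algorithm uses $\widetilde O_\beta((n+m)\lambda^{-2}\rho^{-2\beta})$ queries, and its output meets every original threshold. For all $\beta>0$, we also reduce $nm^2$ to $nm$, which answers the open question of whether consensus needs quadratic dependence on $m$. Two lower bounds delimit the additive rate. It is impossible for every $\beta<1$. It is also impossible for exact consensus, where we show that the known product bound is nearly optimal when $\log m\lesssim n\le m$.

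## 1 INTRODUCTION

Suppose a thousand reviewers must each approve a randomized choice among a thousand options. Their requirements form a table with a million unknown entries. If someone supplies a choice that every reviewer accepts with room to spare, one repeated question per reviewer confirms it. If nobody does, must we inspect the whole table to find one?

With numerical feedback, sampling would give an approximate solution from a small part of the table. Binary approval raises two obstacles. First, a reviewer whose utilities differ from her threshold by $(1/2,-1/2)$ can answer exactly like one with differences $(10^{-6},-10^{-6})$, so the scale of each row is hidden. Second, an approximate solution is not enough, because the smallest violation is still a rejection.

Anonymous (2026) formulated this problem, adding noise to the model of Choo et al. (2026). Their robust algorithm learns an inner approximation of every acceptance set. They prove that this learning task costs order $nm^2$ repeated questions, and ask whether consensus itself must be quadratic in $m$. We show that it need not be. For $\beta\ge1$ and $m\le n$, finding a common lottery costs only logarithmic factors more than checking one.

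### 1.1 Contributions

Table 1 compares our bounds with those of Anonymous (2026).

**Robust agreement.** For $\beta\ge1$, we determine the query complexity jointly in $n,m,\lambda,\rho$, up to logarithmic factors. For all $\beta$, we improve the previous upper bound by a factor of at least $m$, again up to logarithms (Theorem 3.1).

**Limits of the additive rate.** For $\beta<1$, the dependence on $n$ and $m$ cannot be additive at the rate $\rho^{-2\beta}$ (Theorem 4.1). For exact consensus at precision $\varepsilon$, the cost $\varepsilon^{-4\beta}$ can be incurred about $nm$ times (Theorem 4.2).

Table 1: Query bounds, omitting logarithms and a common factor $\lambda^{-2}$. Here $k=\min\{n,m,1/\rho\}$. The theorems state the parameter ranges.

| Task | Previous bound | This paper |
|---|---|---|
| Robust, $\beta\ge1$, upper | $nm^2\rho^{-2\beta}$ | $(n+m)\rho^{-2\beta}$ (optimal) |
| Robust, $\beta<1$, upper | $nm^2\rho^{-2\beta}$ | $\min\{(n+m)\rho^{-2},\,nm\rho^{-2\beta}\}$ |
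| Robust, $\beta<1$, lower | $(n+m)\rho^{-2\beta}$ | also $mk^{1-\beta}\rho^{-2\beta}$ |
| Exact, lower | $n\varepsilon^{-4\beta}+m\varepsilon^{-2\beta}$ | also $m\min\{n,m\}\varepsilon^{-4\beta}$ |

### 1.2 Related Work

**Acceptable lotteries.** Choo et al. (2026) solve the noiseless problem with $O(nm\log(1/\varepsilon))$ queries. Their lower bounds are linear in $n+m$, up to logarithms. Teh & Goldberg (2026) prove a deterministic product lower bound for recovering all acceptance boundaries, which is a stronger task than consensus. From Anonymous (2026) we take the model, the three-outcome test, and the lower bound that our algorithm matches.

**Sampling methods.** Grigoriadis & Khachiyan (1995) approximately solve a matrix game by reading $\widetilde O((n+m)/\rho^2)$ numerical entries. Koufogiannakis & Young (2014) extend their coupling of two players to packing and covering. We use this coupling, with the second-order multiplicative update of Cesa-Bianchi et al. (2007) and randomized multilevel estimation (Giles, 2008; Rhee & Glynn, 2015). The new work is to run these methods on sign tests of unknown scale and to remove the approximation error entirely.

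**Distributed detection.** Our lower bounds embed the hide-and-seek problem of Shamir (2014). Lemma A.3 is a noisy-response form of the information bounds in that work and in Braverman et al. (2016).

## 2 MODEL AND PRELIMINARIES

A *lottery* is a probability vector $\mathbf x\in\mathbb R^m$, and $\mathbf e_j$ is the $j$th pure lottery. Agent $i\in[n]$ has unknown utilities $u_i\in[0,1]^m$ and threshold $\tau_i\in(0,1]$. She accepts $\mathbf x$ when its *margin* $g_i(\mathbf x)=\langle u_i,\mathbf x\rangle-\tau_i$ is nonnegative.

**Definition 2.1** (Consensus)**.** An algorithm outputs a lottery or NULL. It is $(1-\delta)$-correct for *$\rho$-robust consensus* if, on every instance and admissible oracle, both of the following hold with probability at least $1-\delta$:

- any output lottery is accepted by every agent;
- a lottery is output if some lottery $\mathbf x^*$ has $g_i(\mathbf x^*)\ge\rho$ for all $i$.

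*Exact consensus* is the case $\rho=0$. For it we assume *$\varepsilon$-precision*: $1/\varepsilon$ is an integer, and all utilities and thresholds are multiples of $\varepsilon$.

### 2.1 Noisy Queries

A query $(i,\mathbf x)$ returns a bit. The parameters $\lambda\in(0,1/4]$ and $\beta>0$ are known.

**Definition 2.2** (Near-threshold noise)**.** An oracle is *admissible* if, conditionally on any history, its answer is correct with probability at least $1/2+\lambda|g_i(\mathbf x)|^\beta$.

The response rule may depend adversarially on all queries and answers so far. The algorithm's randomness is private, so the rule cannot depend on coins that have not yet been used. Upper bounds hold on every execution. Lower bounds concern worst-case expected counts.

### 2.2 Sign Tests and Their Price

A *form* is a linear function $f$ on $\mathbb R^m$ with $\|f\|:=\max_j|f(\mathbf e_j)|\le1$. We extend each $g_i$ to a form by $g_i(\mathbf v)=\sum_jv_jg_i(\mathbf e_j)$. Write $w^\pm=\max\{\pm w,0\}$. For $\mathbf v\ge0$, let $|\mathbf v|=\sum_jv_j$ and $f^\pm(\mathbf v)=\sum_jv_jf(\mathbf e_j)^\pm$.

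For the upper bounds, round $\rho$ down to a power of two. Let $L$ be the least power of two above $C_0\log(2nm/(\rho\delta))$, where $C_0$ is a large absolute constant. Set
$$\kappa=\rho/L^6,\quad \xi=\kappa/L^3,\quad \gamma=\xi/L^2,\quad \eta=\gamma/L^8,\quad \theta_0=2^{13}\eta,\quad B=L^7.$$
A probability is *negligible* if it is at most $2^{-L}(2nmL/\rho)^{O(1)}$. For large $C_0$, this is below $\delta$.

A *test* of $f$ at $\mathbf v\ne0$ with *precision* $\theta\in[\eta,1]$ has three outcomes:
$$+\ \Rightarrow\ f(\mathbf v)\ge0,\qquad -\ \Rightarrow\ f(\mathbf v)<0,\qquad 0\ \Rightarrow\ |f(\mathbf v)|\le\theta|\mathbf v|.\tag{1}$$
Its *price* is $\theta^{-2}$. To test $g_i$, average $\lceil2L\lambda^{-2}\theta^{-2\beta}\rceil$ answers at $\mathbf v/|\mathbf v|$ and compare with $1/2\pm\lambda\theta^\beta/2$. By the Azuma–Hoeffding inequality, (1) fails with probability at most $2e^{-L}$.

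We analyze the process in which each invalid outcome is replaced by the true sign. It differs from the real execution with negligible probability. Thus we may assume that (1) always holds.

## 3 ROBUST CONSENSUS AT ADDITIVE COST

**Theorem 3.1.** *For all $n,m\ge1$, $\rho\in(0,1]$, and $\delta\in(0,1)$, there is a randomized $(1-\delta)$-correct algorithm for $\rho$-robust consensus under near-threshold noise that uses at most*
$$\lambda^{-2}\min\left\{(n+m)\rho^{-2\max\{1,\beta\}},\ nm\rho^{-2\beta}\right\}\cdot L^{O(1+\beta)}$$
*queries, where $L=O(\log(2nm/(\rho\delta)))$.*

For $n,m\ge2$, $\rho\le1/10$, and $\delta<1/4$, every correct algorithm needs $\Omega_\beta((n+m-1)\lambda^{-2}\rho^{-2\beta}\log(1/\delta))$ queries (Anonymous, 2026, Appendix G.4). Hence the complexity is $\widetilde\Theta_\beta((n+m)\lambda^{-2}\rho^{-2\beta})$ for every $\beta\ge1$.

The algorithm first solves an approximate problem. Its input consists of $N\le nL^{O(1)}$ items, accessible through tests. An item is either a form $f$ or a pair $(g,V)$. In a pair, $g$ is a form and $V\ni\mathbf 0$ is a set of $L^{O(1)}$ nonnegative vectors with $|\mathbf v|\le1$. Put $\sigma(g,V)=\max_{\mathbf v\in V}(-g(\mathbf v))$. The input is *regular* if there is a lottery $\mathbf x^*$ such that, for all items and all $j$,
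$$f(\mathbf x^*)\ge\rho/4,\qquad |f(\mathbf e_j)|\ge2^{-L},\qquad g(\mathbf x^*)\ge\rho,\qquad \sigma(g,V)\le\kappa.$$

**Proposition 3.2.** *There are two solvers, one of total price $(N+m)\rho^{-2}L^{O(1)}$ and one making $NmL^{O(1)}$ tests, with the following guarantees.*

*(i) On every input, except with negligible probability, a returned lottery $\mathbf x$ satisfies $f(\mathbf x)\ge-\xi$ and $g^+(\mathbf x)\ge L^5\sigma(g,V)$ for all items.*

*(ii) On a regular input, NULL has probability at most $L^{-4}$.*

The first solver plays a sampled game between constraints and alternatives. It measures an alternative by mixing it with a reference lottery, called an *anchor*, and only rarely continues to high precision. It starts by assuming that each anchor has a large margin. An unexpectedly undecided test proves that this assumption was too high, which can happen only a few times.

To remove the error $\xi$, we run the solver in epochs. Each agent holds a set $V$ of *handicaps*, and must nearly accept the solution even after a handicap is added. If she is still close to rejecting, the bound on $g^+$ implies that large positive and negative margins cancel. Random samples from the solution then contain a stronger handicap. This limits the number of bad epochs for each agent, and a geometrically weighted average of all epochs is accepted by everyone. Appendix B gives the proofs.

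## 4 WHEN THE ADDITIVE RATE IS IMPOSSIBLE

For $\beta<1$, coarse tests are not cheap enough relative to precise ones. The next result shows that this limits every algorithm. Below, $C$ is a sufficiently large absolute constant.

**Theorem 4.1.** *Let $\beta<1$, $m\ge2$, $\delta\le1/4$, and $k=\min\{n,m,1/\rho\}\ge C\log m$. Every $(1-\delta)$-correct $\rho$-robust consensus algorithm needs $\Omega(m(k/\log m)^{1-\beta}\lambda^{-2}\rho^{-2\beta})$ queries.*

Taking $n=m=1/\rho$ shows that the rate $\widetilde O_\beta((n+m)\lambda^{-2}\rho^{-2\beta})$ is attainable if and only if $\beta\ge1$. The margin gap is needed as well.

**Theorem 4.2.** *Let $\beta>0$, $m\ge2$, $\varepsilon,\delta\le1/4$, and $\min\{n,m\}\ge C\log m$. Under $\varepsilon$-precision, every $(1-\delta)$-correct exact consensus algorithm needs $\Omega_\beta(m\min\{n,m\}\lambda^{-2}\varepsilon^{-4\beta}/\log m)$ queries.*

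Thus the $\widetilde O_\beta(nm\lambda^{-2}\varepsilon^{-4\beta})$ algorithm of Anonymous (2026, Theorem 3.2) is optimal up to logarithms for $C\log m\le n\le m$. Appendix C proves both theorems.

## 5 CONCLUSION

For $\beta\ge1$, robust consensus costs about one precise test per agent and per alternative. Exact consensus can cost one per agent–alternative pair. Our logarithmic factors are large, and we have not optimized them. The joint rate remains open for robust consensus with $\beta<1$ and for exact consensus with $n\gg m$.

# A Statistical Facts Used in the Proofs

**Lemma A.1.** *Let $Y_t\in[-1/2,1/2]$ be adapted to a filtration $(\mathcal F_t)$. With probability at least $1-e^{-L}$, all partial sums satisfy $\sum\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\sum(Y_t+Y_t^2)+L$.*

*Proof.* Since $e^{-y-y^2}\le1-y$ on this range, $\exp\sum(\mathbb E[Y_t\mid\mathcal F_{t-1}]-Y_t-Y_t^2)$ is a supermartingale. Apply Ville's maximal inequality. □

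The next lemma turns cancellation into a negative sample average.

**Lemma A.2.** *Let $|Y|\le1$ and $t\ge2^{-L}$. Suppose $\mathbb EY\le t$ and $\mathbb EY^+\ge L^2t$. For some $0\le l<2L$, the mean of $2^l$ independent copies of $Y$ is below $-t$ with probability more than $1/(200L)$.*

*Proof.* Suppose not. Let $S_l$ be the mean of the first $2^l$ copies and $S_l'$ the mean of the next $2^l$. Let $G_l$ be the event that $S_k,S_k'\ge-t$ for all $l\le k<2L$. Then $\Pr(G_l)\ge0.98$. Exchanging the first two blocks of length $2^l$ preserves $G_l$, so for $l<2L$,
$$\mathbb E[(S_l+t)^+\mathbf 1_{G_l}]=\mathbb E[(S_{l+1}+t)\mathbf 1_{G_l}]\le\mathbb E[(S_{l+1}+t)^+\mathbf 1_{G_{l+1}}].$$
By induction this is at most $\mathbb E(S_{2L}+t)^+\le2t+2^{-L}\le3t$. Markov's inequality gives $\Pr(|S_l|>300t)\le0.03$.

For independent symmetric $Z_k$, Lévy's inequality states that $\Pr(\max_k|Z_k|>a)\le2\Pr(|\sum_kZ_k|>a)$ (Ledoux & Talagrand, 1991, Proposition 2.3). Apply it to $2^l$ copies of $Z=Y-Y'$, where $Y'$ is an independent copy of $Y$. Their largest absolute value exceeds $600t2^l$ with probability at most $0.12$. Hence $\Pr(|Z|>600t2^l)\le2^{-l}$. Integrating gives $\mathbb EY^+\le t+\mathbb E|Z|\le t+600t(2L+1)<L^2t$, a contradiction. □

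For the lower bounds, let $\Sigma\in\{\pm1\}^{k\times m'}$ have independent entries. Under $P_0$ they are uniform. Under $P_j$, the entries of column $j$ instead have mean $\mu\in(0,1/2]$.

**Lemma A.3.** *Consider instances indexed by $\Sigma$ in which each agent depends on at most one row. Let $G_i(\mathbf x)=\max_\Sigma|g_i(\mathbf x)|$, and suppose $G_i(\mathbf x)\le s$ whenever agent $i$'s acceptance of $\mathbf x$ depends on $\Sigma$. Suppose that, for all admissible oracles, an algorithm outputs a lottery with probability at most $1/3$ under $P_0$ and at least $2/3$ under each $P_j$. Then it needs $\Omega(m'\mu^{-2}\lambda^{-2}s^{-2\beta})$ queries.*

*Proof.* Let each answer be correct independently with probability $1/2+\lambda G_i(\mathbf x)^\beta$, which is admissible. Let $T$ be the query count. Let $\Pi$ be the history, including the seed, truncated after a large fixed number of queries. Pinsker's inequality gives $\mathrm{KL}(P_0^\Pi\|P_j^\Pi)=\Omega(1)$ for each $j$.

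Each answer depends on one row, so the rows remain independent given $\Pi$. With $\nu_{ij}=\mathbb E_0[\Sigma_{ij}\mid\Pi]$, the likelihood ratio $dP_j^\Pi/dP_0^\Pi$ is therefore $\prod_i(1+\mu\nu_{ij})$. Since $\mathbb E_0\nu_{ij}=0$ and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$,
$$\Omega(m')\le\mu^2\sum_{i,j}\mathbb E_0\nu_{ij}^2\le2\mu^2\sum_{i,j}I(\Sigma_{ij};\Pi)\le2\mu^2I(\Sigma;\Pi).$$
The last two steps use Pinsker's inequality and the independence of the entries under $P_0$. At any query, the response means lie in $[1/4,3/4]$ and vary with $\Sigma$ by at most $2\lambda s^\beta$. The chain rule gives $I(\Sigma;\Pi)=O(\lambda^2s^{2\beta})\,\mathbb E_0T$. □

# B Proofs for Section 3

## B.1 A sampled game

There are $m$ columns and $N$ slots, and each slot holds at most one *row* at a time. A *probe* of a row at column $j$ returns a payoff $b$, a charge $d$, and a *report* indicator $\chi\in\{0,1\}$, where
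$$b^2\le d\le1/(100\eta^2).$$
Every row and column starts with wealth $W=1$ and load $0$. Column $j$ also has a divisor $h_j$, initially $1$. Repeat the following steps $(N+m)\eta^{-2}$ times.

1. Let $Z=(N+m)(\sum_RW_R+\sum_jW_j/h_j)$, summing over current rows. Probe $(R,j)$ with probability $(W_R+W_j)/(h_jZ)$. These probabilities sum to at most one, and with the remaining probability nothing happens.
2. Put $\omega=W_j/(W_R+W_j)$, $\omega'=1-\omega$, and $\phi=\eta b+10\eta^2d$. Multiply $W_R$ by $1-\omega\phi$ and $W_j$ by $1+\omega'\phi$. Add $\omega\eta^2d$ to the row's load and $\omega'\eta^2d$ to the column's load.
3. If the column's load is at least $2L$, start a new *phase* for it: double $h_j$, and reset its wealth to $1$ and its load to $0$.
4. The row is *exhausted* if its load is at least $B$. It ends when it is exhausted or reports. Its slot may then be refilled.

Using the values before step $t$, put $x_{tj}=\eta^2W_j/(h_jZ)$ and $y_{tR}=\eta^2W_R/Z$. Let $\mathbf X=\sum_t\mathbf x_t$, so that $|\mathbf X|+\sum_{t,R}y_{tR}=1$. Let $\mathbf X_R$ be the sum of $\mathbf x_t$ over the lifetime of $R$. For a statistic $s$ of its probes, define, over the same steps,
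$$\overline s=\sum_t\sum_jx_{tj}\,\mathbb E[s\mid\text{history before step }t,\ (R,j)\text{ is probed}].$$

**Lemma B.1.** *Except with negligible probability, the following hold.*

*(i) Every row has $\overline b\ge-O(\eta B)$, $\overline\chi=O(L\eta^2)$, and $\overline d\le2B$. An exhausted row has $\overline d\ge B/2$.*

*(ii) If $N'$ rows are used, the total charge is $O(\eta^{-2}(N'B+mL^2))$.*

*(iii) Fix a lottery $\mathbf x^*$. Call a row* valid *if some vector $\alpha$ with $\langle\alpha,\mathbf x^*\rangle\ge\rho/4$ satisfies $\mathbb E[b+\eta d]\ge\alpha_j$ at every column $j$ after every history. If all rows are valid, the completed game has $|\mathbf X|\ge1/2$.*

*Proof.* Step 2 conserves wealth, and each step creates at most two new units. So every wealth is at most $e^L$. Also $|\phi|\le2\eta\sqrt d\le1/5$. Using $\ln(1+a)\ge a-a^2$, we obtain
$$-\sum\omega(\eta b+14\eta^2d)\le L,\qquad \sum\omega'(\eta b+6\eta^2d)\le L,\tag{2}$$
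over the lifetime of a row and over a phase of a column, respectively. The probability of probing $(R,j)$ equals $x_{tj}/(\omega\eta^2)$, and also equals $y_{tR}/(\omega'h_j\eta^2)$.

(i) The row's load $\Lambda$ is at most $B+1$. Apply Lemma A.1 to its probes. The choice $Y=-\omega\eta b$, with (2), gives $-\overline b/\eta\le15\Lambda+2L$. The choices $Y=\pm\omega\eta^2d$ give $|\overline d-\Lambda|\le\Lambda/100+L$. The choice $Y=\omega\chi/2$ bounds $\overline\chi$, because a row reports at most once.

(ii) A phase with $h_j=2^L$ has expected load at most $\eta^{-2}2^{-L}$, so it ends with negligible probability. Each column therefore has at most $L+1$ phases. The total charge is $\eta^{-2}$ times the sum of all loads.

(iii) Consider a phase with divisor $h$ and load $\Lambda$. Lemma A.1 with $Y=\omega'\eta(b+\eta d)$, followed by (2), gives
$$\frac1{h\eta}\sum_{t\text{ in the phase}}\sum_Ry_{tR}\alpha_{Rj}\le\sum\omega'(\eta b+3\eta^2d)+L\le2L-3\Lambda.$$
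This is at most $-4L$ for a finished phase. If the last divisor is $2^k$, summing over phases gives
$$\sum_{t,R}y_{tR}\alpha_{Rj}\le\eta\left(2L\cdot2^k-4L(2^k-1)\right)\le2L\eta.$$
Averaging over $j$ with weights $x_j^*$ yields $\sum_{t,R}y_{tR}\le8L\eta/\rho\le1/2$. □

## B.2 Measuring a margin against an anchor

The procedure MEASURE$(f,j,\mathbf z,Q,P)$ takes $P,Q\in[\gamma,1]$ and a lottery $\mathbf z$ whose unknown value $q=-f(\mathbf z)$ lies in $(0,2Q]$. Write $w=f(\mathbf e_j)$ and $c=Q/q$. The goal is to estimate $cw^+$. Only weak inequalities in (1) are used, so the procedure also applies to $-f$.

Start with $D=1$ and $A=0$. A *full run* visits levels $l=1,2,\dots$ with $\theta=2^{-l}$, down to $\theta=\theta_0$, and stops early if it reports.

- **Coarse level ($\theta\ge Q$).** Test $\mathbf e_j+D\mathbf z$ at precision $\theta$. Double $D$ on outcome $+$.
- **Fine level ($\theta<Q$).** Use precision $\theta/200$. Bisect $[0,16D]$ until its length is at most $D\theta/(2Q)$. A midpoint $a$ becomes the left endpoint if $\mathbf e_j+a\mathbf z$ gives $+$, and the right endpoint otherwise. For the final left endpoint $a$, test $\mathbf e_j+(a+D\theta/Q)\mathbf z$. If the outcome is not $-$, report SCALE. Otherwise, report LARGE if $Qa>2P$, and set $A=Qa$ if not.

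The actual run is truncated at random. Let $\pi_0=1$ and $\pi_l=D4^{-l}$, using the value of $D$ before level $l$. A fresh coin lets the run enter level $l$ with probability $\pi_l/\pi_{l-1}\le1/2$, and otherwise stops it. Let $\ell$ be the last level entered, or $0$ if there is none. Let $A_l$ be the value of $A$ after level $l$. Return
$$b=\sum_{l=1}^{\ell}\frac{A_l-A_{l-1}}{\pi_l},\qquad d=\begin{cases}2^{16}\theta_0^{-2}&\text{after a report},\\2^{16}4^\ell&\text{otherwise.}\end{cases}$$

Write $\mathbb E_*$ for expectation in the full run. Any sequence of answers through level $l$ is exactly $\pi_l$ times as likely in the actual run as in the full run. Thus, for any $s_l$ determined by the end of level $l$,
$$\mathbb E\sum_{l=1}^{\ell}s_l/\pi_l=\mathbb E_*\sum_ls_l.\tag{3}$$

**Lemma B.2.** *SCALE implies $q<Q/2$, and LARGE implies $w>2qP/Q$. The price is $O(Ld)$, and $b^2\le d\le2^{-10}\eta^{-2}$. Conditionally on any history:*

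*(a) $0\le\mathbb Eb\le\min\{cw^+,2P\}$;*

*(b) $w^+\le\mathbb Eb/c+\eta\,\mathbb Ed$;*

*(c) $\mathbb E[b+\eta d]\ge\min\{c,Q/(2\theta_0)\}\,w^+$;*

*(d) $\mathbb Ed\le O(L)(1+\mathbb Eb/Q+\eta^{-2}\mathbb E\chi)$.*

*Proof.* **Coarse levels.** The bound $w\le4\theta D$ holds initially with $\theta=1$. Doubling $D$ preserves it, and any other outcome gives $w\le Dq+2\theta D\le4\theta D$. After the coarse levels, therefore,
$$w\le8QD,\qquad\text{and}\qquad w\ge Dq/2\ \text{ if }D>1.\tag{4}$$
At the first fine level, we have $\theta\ge Q/2$ and $w\le8D\theta$.

**Fine levels.** Suppose $q\ge Q/2$. By (1) and (4), the right endpoint $a'$ always satisfies $w-a'q\le17D\theta/200$. The last tested vector then has value at most $17D\theta/200-D\theta/4=-33D\theta/200$. Its mass is at most $18D$, so outcome $-$ is forced. This proves the claim about SCALE.

Without SCALE, the tests show that $Qa\le cw^+\le Qa+D\theta$. This proves the claim about LARGE. It also gives $|A_l-A_{l-1}|\le2D\theta$ after the first fine level. At that first level, $A\le16QD\le32D\theta$. Hence $|b|\le64\cdot2^\ell$. Each level uses $O(L)$ tests, which bounds the price.

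**Expectations.** Now let $A,D,\theta$ be the final values in the full run. By (3), $\mathbb Eb=\mathbb E_*A$, which gives (a). If the actual run reaches this last level, then $\eta d=8/\theta_0$. So
$$\eta\,\mathbb Ed\ge\mathbb E_*[8D\theta^2/\theta_0].$$
If the full run reports at its first fine level, then $8D\theta^2/\theta_0\ge w^+Q/(2\theta_0)\ge w^+$. In every other case, $cw^+\le A+2D\theta$. Since $c\ge1/2$ and $\theta\ge\theta_0$, both (b) and (c) follow.

If the full run makes no report, then (4) and $\theta_0\le Q/4$ give $D\le1+4A/Q$. In that case,
$$A\le cw^+\le A+\theta_0(1+4A/Q).\tag{5}$$
Full runs that report contribute at most $\theta_0^{-2}\mathbb E\chi$ to $\mathbb E_*D$, because their last level has $\pi_l\ge D\theta_0^2$. Finally, (3) gives $\mathbb E4^\ell\le1+L\,\mathbb E_*D$. This proves (d). □

## B.3 Maintaining the anchors

A *quick test* uses precision $\max\{\eta,\sqrt U\}$, where $U$ is uniform on $[0,1]$. Its expected price is $O(L)$. For $|\mathbf v|\le3$, it returns the sign of $f(\mathbf v)$ with probability at least $((|f(\mathbf v)|/3-\eta)^+)^2$.

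Each form $f$ owns one slot. Its state consists of pure lotteries $\mathbf z^-,\mathbf z^+$ and numbers $Q,r$. Put $q=-f(\mathbf z^-)$, $p=f(\mathbf z^+)$, $P=rQ$, and $c=Q/q$. From its second row on, we maintain
$$0<q\le Q\le1,\qquad\gamma\le P\le1,\qquad rq\le p\le rq+3\eta(1+r).\tag{6}$$
When $Q>\gamma$, it follows that
$$1/c\le p/P\le1/c+6\eta/\min\{P,Q\}\le2.\tag{7}$$

There are two kinds of rows for a form.

- An **active row** runs MEASURE$(f,j,\mathbf z^-,Q,P)$ and MEASURE$(-f,j,\mathbf z^+,P,Q)$, obtaining $(b_+,d_+)$ and $(b_-,d_-)$. It returns $b=b_+-b_-$ and $d=2(d_++d_-)$. If either call reports, it passes on one such report.
- An **idle row** has a vector $\mathbf z^0$ with $|\mathbf z^0|\le1$. It makes a quick test of $\mathbf e_j+2\mathbf z^0$ and reports on outcome $-$. It returns $b=1$ and $d=\max\{1,\text{price}/100\}$.

The first row is idle, with $\mathbf z^0=\mathbf 0$. After a report at column $j$, update the state as follows.

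1. After an idle report, or LARGE from the second call, set $\mathbf z^-=\mathbf e_j$, $Q=1$, and $r=0$. After LARGE from the first call, set $\mathbf z^+=\mathbf e_j$ and *calibrate* from $2r$. After SCALE, halve $Q$.
2. If $rQ<\gamma$, *search* for $\mathbf z^+$ with $p\ge(\gamma/Q)q$, and calibrate from $\gamma/Q$.
3. Replace $Q$ by $\min\{Q,1/r\}$. If $Q>\gamma$, start an active row. Otherwise $r\ge1$, and we start an idle row with $\mathbf z^0=\mathbf z^+/r$.

An active row with $r\ge1$ that is exhausted without a report is also followed by an idle row with $\mathbf z^0=\mathbf z^+/r$. The solver returns NULL if any other row of a form is exhausted without a report. It also returns NULL if a form sets $\mathbf z^-$ more than $L+1$ times.

**Calibration.** Given $r_0\le1/\eta$ with $p\ge r_0q$, bisect $[r_0,1/\eta]$ to length at most $\eta$. Test $\mathbf z^++a\mathbf z^-$ at each midpoint $a$, with precision $\eta$. Outcome $+$ moves the left endpoint, and any other outcome moves the right one. Left endpoints satisfy $p\ge aq$, and right endpoints satisfy $p\le aq+\eta(1+a)$. The final left endpoint $r$ satisfies the last condition in (6).

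**The updates preserve (6).** By Lemma B.2 and $p\ge rq$, either SCALE report implies $q<Q/2$. LARGE from the first call implies $f(\mathbf e_j)>2rq$. Step 3 is justified by $q\le p/r\le1/r$.

While $\mathbf z^-$ is fixed, $r$ never decreases and $Q$ never increases. Each report that keeps $\mathbf z^-$ changes one of them by a factor of at least two. Active rows have $\gamma\le r\le1/\gamma$ and $Q>\gamma$, so a form uses $O(L^2)$ rows in total.

Every idle row except the first has $q\le f(\mathbf z^0)\le q+6\eta$. Both an idle report and LARGE from the second call therefore imply $f(\mathbf e_j)\le-2q$. Thus each change of $\mathbf z^-$ at least doubles $q$, and a regular input never exceeds the limit $L+1$.

**Search.** All searches share counters $k_1,\dots,k_m$, initially $1$. Repeatedly draw $j$ with probability proportional to $k_j$, and make a quick test of $\mathbf e_j+(\gamma/Q)\mathbf z^-$. At the first $+$, increment $k_j$ and return $\mathbf e_j$.

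**Lemma B.3.** *On a regular input, all searches together have expected price $(N+m)\rho^{-2}L^{O(1)}$.*

*Proof.* The counters sum to at most $K=m+O(NL^2)$. Since $Q>\gamma/2$ and $q\le Q$, an attempt at $j$ succeeds with probability $s_j\ge((f(\mathbf e_j)-2\gamma)^+)^2/9$. Jensen's inequality gives $\sum_jx_j^*s_j=\Omega(\rho^2)$. In each attempt, $\sum_jx_j^*\ln k_j$ therefore grows in expectation by at least
$$\sum_jx_j^*\cdot\frac{k_j}{K}\cdot\frac{s_j}{2k_j}=\Omega(\rho^2/K).$$
This sum never exceeds $\ln K\le L$. Hence there are $O(KL/\rho^2)$ attempts in expectation, each of conditional expected price $O(L)$. □

## B.4 Proof of Proposition 3.2

Each pair $(g,V)$ owns a slot with a single **covering row**, which is not replaced. Write $\sigma=\sigma(g,V)$. A probe runs only the coarse levels of MEASURE, with $Q=\kappa$ and the same random truncation. It doubles $D$ when $\mathbf e_j+D\mathbf v$ gives $+$ for *every* $\mathbf v\in V$. The argument for (4) shows that a full run ends with
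$$\sigma D\le\sigma+2g(\mathbf e_j)^+,\qquad\text{and}\qquad g(\mathbf e_j)\le4\kappa D\ \text{ if }\sigma\le\kappa.\tag{8}$$
The probe returns $d=2^{16}4^\ell$. It returns $b=4\kappa D/\pi_\ell-\rho/2$ if it completes all coarse levels, and $b=-\rho/2$ otherwise. Then $b^2\le d$, $\mathbb Eb=4\kappa\mathbb E_*D-\rho/2$, and $\mathbb Ed\le O(L)\mathbb E_*D$.

The first solver plays the game and returns $\mathbf X/|\mathbf X|$. It returns NULL instead if $|\mathbf X|<1/2$, or if its price would exceed $(N+m)\rho^{-2}L^{C_1}$ for a large constant $C_1$. We work on the event of Lemma B.1.

**Active rows lose little.** Sum the inequalities of Lemma B.2 with weights $x_{tj}$. Part (a) gives $\overline{b_+}\le2P$ and $\overline{b_-}\le2Q$. Since $\overline{b_-}\le\overline{b_+}+O(\eta B)$ and $P\ge\gamma=L\eta B$, we get $\overline{b_-}\le3\min\{P,Q\}$. Parts (a) and (b), with (7), now give
$$f(\mathbf X_R)\ge\frac{\overline{b_+}}{c}-\frac pP\,\overline{b_-}-\eta\overline d\ge\frac{\overline b}{c}-O(\eta B)\ge-O(\eta B).\tag{9}$$
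Part (d) gives $\overline d\le O(L)(L+\overline{b_+}/Q)$. An exhausted row therefore has $\overline{b_+}\ge10Q$. For such a row, $r\ge1$, and (9) improves to $f(\mathbf X_R)\ge8q-O(\eta B)$.

**Idle rows are paid for.** An idle row has $\overline d=O(L)$, so it is never exhausted. The quick test guarantees $f(\mathbf e_j)\ge-2f(\mathbf z^0)-3\eta-3\sqrt{\mathbb E\chi}$. By Cauchy–Schwarz and the bound on $\overline\chi$,
$$f(\mathbf X_R)\ge-2f(\mathbf z^0)-O(\eta B).$$
If the row follows an exhausted active row, that row's surplus $8q$ covers the first term up to $O(\eta)$. Otherwise $f(\mathbf z^0)=O(\gamma)$. There are $O(L)$ idle rows, so summing over all rows of the form gives $f(\mathbf X)\ge-O(L^2\eta B+L\gamma)\ge-\xi/2$.

**Covering rows collect positive margin.** Let $\overline D=\sum_{t,j}x_{tj}\mathbb E_*D$ over the row's lifetime. If the row is exhausted, then $\overline D=\Omega(B/L)$. Otherwise $|\mathbf X_R|=|\mathbf X|\ge1/2$, and $\overline b\ge-O(\eta B)$ gives $\overline D=\Omega(\rho/\kappa)$. In both cases $\overline D=\Omega(L^6)$. By (8), $g^+(\mathbf X)\ge\sigma(\overline D-1)/2\ge L^5\sigma$. Since $1/2\le|\mathbf X|\le1$, this proves (i).

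**Regular inputs give valid rows.** Idle rows are valid because $b=1$. Covering rows are valid by (8). For an active row, Lemma B.2 and (7) give
$$\mathbb E[b+\eta d]\ge\min\{c,Q/(2\theta_0)\}f(\mathbf e_j)^+-\min\{cf(\mathbf e_j)^-,2Q\}.$$
If $c\le Q/(2\theta_0)$, take $\alpha_j=cf(\mathbf e_j)$ and use $c\ge1$. Otherwise take $\alpha_j=Qf(\mathbf e_j)^+/(2\theta_0)-2Q$. Then $\langle\alpha,\mathbf x^*\rangle\ge Q(\rho/(8\theta_0)-2)\ge\rho/4$, because $Q\ge\gamma$. Hence $|\mathbf X|\ge1/2$.

Every probe has price at most $L^{O(1)}d$, so Lemma B.1(ii) bounds the price of all probes. Calibrations have total price $O(NL^3\eta^{-2})$. Lemma B.3 and Markov's inequality then prove (ii) for large $C_1$.

**The second solver.** For each form, use the same state updates, but examine all $m$ columns in each state. Active rows use full runs. Idle rows and searches test every column at precision $\eta$. A failed search returns NULL, which cannot happen on a regular input. Stop at the first state in which no column reports. This takes $mL^{O(1)}$ tests.

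If that state is idle, then $f(\mathbf e_j)\ge-3\gamma$ for all $j$, and we impose no constraint. If it is active, let $a_+(\mathbf x)$ and $a_-(\mathbf x)$ be the $\mathbf x$-averages of the values $A$ from the two calls. Impose
$$a_-\le a_++\theta_0(1+4a_+/Q).$$
On a regular input, $\mathbf x^*$ satisfies this by (5) and (7). Conversely, $a_+\le2P$ and $a_-\le2Q$, so every solution has $a_-\le3\min\{P,Q\}$ and $a_-\le a_++9\theta_0$. Then (5) and (7) give
$$f(\mathbf x)\ge a_+/c-(p/P)(a_-+13\theta_0)\ge-O(\eta).$$

For each pair, compute the value $D_j$ of a full run at every column, and impose $4\kappa\sum_jx_jD_j\ge\rho$. By (8), this implies $g^+(\mathbf x)\ge L^5\sigma$, and on a regular input it holds at $\mathbf x^*$. Return a lottery satisfying all the constraints, or NULL if there is none. □

## B.5 Proof of Theorem 3.1

Let $H=L^2$, and start with $V_i=\{\mathbf 0\}$ for each agent. In epoch $k=1,\dots,2LH$, do the following.

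1. Draw $\boldsymbol\zeta$ uniformly from $[0,\xi/m]^m$. Run a solver on all pairs $(g_i,V_i)$ and all forms
$$f_{i,\mathbf v}(\mathbf x)=\tfrac13g_i(\mathbf x+|\mathbf x|(\mathbf v+\boldsymbol\zeta)),\qquad i\in[n],\ \mathbf v\in V_i.$$
A test of $g_i$ at the displayed argument is a test of $f_{i,\mathbf v}$ with the same precision. If the solver returns NULL, stop with NULL.
2. Given its output $\mathbf x$, draw a fresh copy $\boldsymbol\zeta'$ and set $\mathbf x^k=(\mathbf x+\boldsymbol\zeta')/|\mathbf x+\boldsymbol\zeta'|$.
3. For each $i$ and each $k'\le k$, test $g_i$ at $\mathbf x^k+4H\mathbf x^{k'}$ with precision $\xi$. If some outcome for $i$ is not $+$, double every vector in $V_i$ whose mass is below $1$.
4. For each $0\le l<2L$, form $L^3$ independent empirical distributions of $2^l$ draws from $\mathbf x^k$. For each such lottery $\mathbf z$, and for $\mathbf z=\mathbf x^k$, add $\kappa\mathbf z$ to every $V_i$.

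Output the normalization of $\sum_k2^{-k/H}\mathbf x^k$.

Fix an agent with $g=g_i\ne0$, since an agent with $g_i=0$ accepts everything. Let $\sigma_k=\sigma(g,V_i)$ at the start of epoch $k$. All handicaps have mass at most one, so $\sigma_k\le\|g\|$. The sequence $\sigma_k$ is nondecreasing. Below, we discard events of negligible probability.

**Perturbations avoid zero.** Condition on all coordinates of $\boldsymbol\zeta$ except one attaining $\|g\|$. For any fixed $a$, this shows that $|a+g(\boldsymbol\zeta)|<3\cdot2^{-L}\|g\|/\rho$ has negligible probability. Hence $|g(\mathbf x^k)|\ge2^{-L}\|g\|$ for every $k$. If a common margin-$\rho$ lottery $\mathbf x^*$ exists, then $\|g\|\ge\rho$, and also $|f_{i,\mathbf v}(\mathbf e_j)|\ge2^{-L}$.

**Handicaps stay small.** Proposition 3.2(i) gives
$$g(\mathbf x^k)\ge\sigma_k-6\xi,\qquad g^+(\mathbf x^k)\ge L^5\sigma_k/2.\tag{10}$$
An outcome other than $+$ in step 3 therefore implies $\sigma_k\le7\xi(1+4H)\le\kappa/2$. New handicaps have mass $\kappa$, so $\sigma_k\le\kappa$ throughout. When $\mathbf x^*$ exists, $f_{i,\mathbf v}(\mathbf x^*)\ge(\rho-\kappa-\xi)/3\ge\rho/4$. Every input is then regular, and NULL has total probability at most $1/2$.

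**Few epochs are bad.** The next two steps of the proof do not assume that $\mathbf x^*$ exists. Call epoch $k$ *bad* if $g(\mathbf x^k+4H\mathbf x^{k'})<0$ for some $k'\le k$, and *good* otherwise. Every bad epoch triggers the doubling in step 3. We claim that, after a bad epoch $k$, the set $V_i$ contains a multiple, of mass at least $\kappa$, of a lottery $\mathbf z$ with
$$-g(\mathbf z)\ge\max\{2\sigma_k,\ 2^{-L}\|g\|\}.\tag{11}$$

Let $\psi=\max_{k'\le k}(-g(\mathbf x^{k'}))$. Since the epoch is bad, $\psi\ge2^{-L}\|g\|$ and $g(\mathbf x^k)<4H\psi$. If $\psi\ge2\sigma_k$, the maximizing $\mathbf x^{k'}$ satisfies (11). Otherwise, apply Lemma A.2 to $Y=g(\mathbf e_j)/\|g\|$ with $j\sim\mathbf x^k$ and $t=8H\sigma_k/\|g\|$. Its hypotheses hold by (10) and the bounds on $\psi$. One of the samples in step 4 then has $g(\mathbf z)<-8H\sigma_k$, which implies (11).

After $\log_2(1/\kappa)\le L/2$ further bad epochs, this multiple has mass one. Thus every $L/2+1$ bad epochs at least double $\sigma_k$ and raise it to at least $2^{-L}\|g\|$. Since $\sigma_k\le\|g\|$, there are at most $(L+2)(L/2+1)\le H$ bad epochs.

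**The average is accepted.** A good epoch has $g(\mathbf x^k)\ge0$, and hence $g(\mathbf x^k)\ge2^{-L}\|g\|$. Let $S$ be the sum of $2^{-k/H}g(\mathbf x^k)$ over good epochs. One of the first $H+1$ epochs is good, so $S\ge2^{-L}\|g\|/4$.

Each bad epoch $k\le(2L-1)H$ is followed within $H$ epochs by a good epoch $k''$. That epoch has at least half the weight, and $g(\mathbf x^{k''})\ge-4Hg(\mathbf x^k)$. Epoch $k$ therefore contributes at least $-S/(2H)$, and all such epochs together contribute at least $-S/2$. The bad epochs among the last $H$ contribute at least $-H2^{1-2L}\|g\|\ge-S/2$. So the output has nonnegative margin. A union bound covers all agents.

**Confidence and cost.** Repeat the whole procedure up to $L$ times, and return the first lottery obtained, or NULL if there is none. Both requirements of Definition 2.1 then fail with negligible probability.

Put $\bar\beta=\max\{1,\beta\}$. A test of precision $\theta\ge\eta$ uses $O(L\lambda^{-2}\theta^{-2\beta})$ queries. This is at most $O(L\lambda^{-2}\eta^{2-2\bar\beta})$ times its price, and also at most $O(L\lambda^{-2}\eta^{-2\beta})$. There are $L^{O(1)}$ solver calls, step 3 adds $nL^{O(1)}$ tests, and $\eta=\rho/L^{19}$. The two solvers give the two terms of the minimum. □

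# C Proofs for Section 4

Both constructions use Lemma A.3 with $k$ rows, $m'\ge m/2$ *hidden* alternatives, and $\mu=40\sqrt{(\ln m)/k}$. For large $C$, the hypotheses make $m$ large and give $\mu\le1/2$. By Hoeffding's inequality, with probability at least $1-2m^{-7}$, every column average of $\Sigma$ is within $\mu/10$ of its expectation. On this event, we show that NULL is required under $P_0$ and a lottery is required under each $P_j$. Unused agents have margin at least $1/2$ everywhere.

## C.1 Proof of Theorem 4.1

Decrease $k$ by a constant factor so that it is a power of two and at most $m/4$. Put $s=10\rho/\mu$. Since $k\le1/\rho$, we have $4s\sqrt k\le1$.

We specify each alternative by its vector of margins for the $k$ agents. Hidden alternative $j$ has vector $s\Sigma_{\cdot j}-3\rho\mathbf 1$. For each nonconstant column $\mathbf h$ of the $k\times k$ Sylvester–Hadamard matrix, add two alternatives with vectors $\pm\mathbf h/4-3\rho\mathbf 1$. These margins are realizable with thresholds $1/2$.

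Under $P_0$, every alternative has average margin at most $-2\rho$ over these agents. No lottery is then unanimously acceptable.

Under $P_j$, the Hadamard coefficients of $s\Sigma_{\cdot j}$ have absolute sum at most $s\sqrt k$. Adding Hadamard alternatives of total mass at most $4s\sqrt k\le1$ to $\mathbf e_j$ cancels all the nonconstant coefficients. After normalization, each of the $k$ agents has margin at least $0.9s\mu/2-3\rho\ge\rho$.

Any margin varies with $\Sigma$ by at most $2s$. Hence $G_i(\mathbf x)\le2s$ whenever acceptance depends on $\Sigma$. Lemma A.3 gives $\Omega(m\lambda^{-2}\rho^{-2\beta}\mu^{-2(1-\beta)})$ queries, as claimed. □

## C.2 Proof of Theorem 4.2

**An auxiliary linear system.** Let $k=\lfloor\min\{n,m\}/4\rfloor$ and $k'=\lfloor k/2-k\mu/4\rfloor$. Define a matrix $M$ with $k'+k$ rows. Hidden column $j$ consists of $k'$ ones followed by the $k$ entries $(\Sigma_{ij}-1)/2\in\{-1,0\}$. For each $1\le l<k'+k$, add a *transfer* column with $-1$ in row $l$, $+1$ in row $l+1$, and zeros elsewhere.

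The system $M\mathbf y\ge0$ has a nonzero solution $\mathbf y\ge0$ exactly when some hidden column has nonnegative sum. Indeed, all prefix sums of such a column are nonnegative. Giving that column weight one and using its prefix sums as transfer weights yields a solution. Conversely, if all hidden sums are negative, adding the rows forces all hidden weights to vanish. The rows, taken in order, then force the transfer weights to vanish.

Hidden column $j$ has sum $k'-k/2+\frac12\sum_i\Sigma_{ij}$. Under $P_0$, every such sum is at most $-k\mu/5<0$. Under $P_j$, the sum of column $j$ is at least $k\mu/5-1\ge0$.

**Embedding the system.** Add a base alternative, write lotteries as $(x_0,\mathbf y)$, and put $K=1/\varepsilon-2$. Use one agent per row of $M$ and one guard agent, with margins
$$g_i=\varepsilon\left(x_0-K|\mathbf y|+(M\mathbf y)_i\right),\qquad g_{\rm guard}=\varepsilon\left(K|\mathbf y|-x_0\right).$$
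These have $\varepsilon$-precision with thresholds $1-\varepsilon$ and $\varepsilon$, respectively. A common lottery has $\mathbf y\ne0$, and adding the guard's inequality to each of the others gives $M\mathbf y\ge0$. Conversely, a nonzero solution gives a common lottery by setting $x_0=K|\mathbf y|$ and normalizing.

Suppose agent $i$'s acceptance of a lottery depends on $\Sigma$. She accepts it for some $\Sigma$, so $x_0\ge(K-1)|\mathbf y|$, and hence $|\mathbf y|\le1/K\le2\varepsilon$. Her margin varies with $\Sigma$ by at most $\varepsilon|\mathbf y|$, so $G_i\le2\varepsilon^2$. Lemma A.3 gives $\Omega_\beta(mk\lambda^{-2}\varepsilon^{-4\beta}/\log m)$ queries. □
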